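# The Minimax Regret of Latency-Aware Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of the latency-aware contextual bandit of Wei, Tewari and Cianfrocco with $d$-dimensional linear rewards. The learner repeatedly selects a subset of at most $n$ arms, each selection takes between $1$ and $L$ units of time, and regret at time $T$ is measured against the optimal reward rate. The previous bound was $\tilde O(d\sqrt{nT}+dL^{3/2}\sqrt T+nL^2\sqrt T)$. We prove that for all $d,n,T\ge1$ and $L\ge2$ the minimax regret is of order

$$\min\Big\{nT,\ \sqrt{nT\min\{d,\sqrt{nT}\}}+n\sqrt{LT}\Big\},$$

with no logarithmic factors. If every round can be skipped within time $L$, the same rate holds however slow the other actions are. The upper bound comes from an anytime reduction to offline regression. For general regressor classes, this reduction also removes the eluder dimension from the previous guarantee.

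## 1 Introduction

When actions take time, a bandit learner must decide both which arms are good and whether they are worth the wait. Wei et al. (2024) formalized this as the latency-aware contextual bandit, motivated by data collection in cryo-electron microscopy (cryo-EM). Their COAF algorithm has regret of order $\sqrt T$ up to logarithms. Its bound, however, grows quadratically with the ratio $L$ of the longest to the shortest latency, and it multiplies the statistical complexity of the reward class by $L^{3/2}$. This leaves open how much latency really costs, and whether it makes rewards harder to learn.

We show that the two costs add, and we identify both for linear rewards. Our contributions are as follows.

- We design the two-price arm filtering (TPAF) algorithm. Given a regression oracle with error $D/k$ after $k$ rounds, its regret is $O(\sqrt{nDT}+n\sqrt{LT})$ (Theorem 2). When skipping is allowed, the longest latency does not enter the bound.
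- For linear rewards the regret is $O(\sqrt{dnT}+n\sqrt{LT})$ (Theorem 3). Compared with COAF, $d$ becomes $\sqrt d$, $L^2$ becomes $\sqrt L$, and the cross term and all logarithms disappear. For general classes, only covering numbers are needed (Theorem 4).
- We prove a lower bound that matches the linear rate simultaneously in $d$, $n$, $L$ and $T$ (Theorem 5).

## 2 Related Works

Learning to maximize reward per unit time with side information goes back at least to György et al. (2007), who proved instance-dependent logarithmic regret for finitely many contexts. For known rewards, Neely (2021) learned the optimal rate by stochastic approximation and showed that a square-root dependence on the horizon is unavoidable. Our latency lower bound extends his two-point construction with rare long stalls, which produce the factor $\sqrt L$. Boursier et al. (2021) studied accept-or-reject decisions with known or Hölder rewards. Like them, we estimate the optimal rate by the root of an empirical Bellman equation. To our knowledge, the bounds of Wei et al. (2024) are the best available for the model considered here.

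Contextual bandits with knapsacks also put a price on a resource (Agrawal and Devanur, 2016; Han et al., 2023). There the number of contexts is fixed in advance and a null action is free. Here even skipping uses time, so the policy determines how many contexts arrive.

With equal latencies, the problem is a contextual combinatorial semi-bandit. For subsets of size at most $s$, Takemura et al. (2021) obtained $\tilde O(d\sqrt{sT}+ds)$ with linear rewards, and Qin and Zhang (2026) obtained $O(\sqrt{snT\log|\mathcal F|})$ with a finite class $\mathcal F$. We use the latter's log-barrier on arm marginals, which descends from inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2020). Propagating a coverage bound across epochs is due to Agarwal et al. (2014) and, for regression oracles, to Simchi-Levi and Xu (2022). Our new ingredients are a raised price that sets both the length and the intensity of exploration, and a coverage bound stated per unit of time.

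## 3 Problem Settings

### 3.1 Latency-Aware Contextual Bandits

In round $j$ the learner sees a context $c_j=(\mathbb X_j,\mathbb A_j,l_j)$, drawn from an unknown law $P$ independently of the past. It consists of features $x_{j,1},\dots,x_{j,n_j}$, a nonempty family $\mathbb A_j\subseteq2^{[n_j]}$ of actions, and a latency function $l_j$ on $\mathbb A_j$. The learner picks $A_j\in\mathbb A_j$ and spends time $l_j(A_j)$. For each $i\in A_j$ it observes and collects $y_{j,i}=\psi_*(x_{j,i})+\epsilon_{j,i}$.

We take the latency lower bound $l_{\min}$ as the unit of time.

**Assumption 1 (Boundedness).** There are known $n\ge s\ge1$ and $L\ge1$ such that every context has at most $n$ arms, every action has at most $s$ arms, and every latency is at least $1$. The learner is also told that one of the following holds.

- **(B)** Every latency is at most $L$.
- **(S)** The action $\emptyset$ is always available, with $l_j(\emptyset)\le L$. The other latencies are bounded by an unknown finite constant.

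**Assumption 2 (Realizability).** The function $\psi_*$ lies in a known class $\mathcal F$ of $[-1,1]$-valued functions.

**Assumption 3 (Noise).** Given the past, $c_j$ and $A_j$, the variables $\epsilon_{j,i}$ are independent, centered and $1$-subgaussian.

The model of Wei et al. (2024) is case (B) with $s=n=n_{\max}$ and $L=l_{\max}/l_{\min}$. The linear class $\mathcal F^l$ consists of the maps $x\mapsto\langle\theta,x\rangle$ with $\|\theta\|\le1$, on the unit ball of $\mathbb R^d$. We write $\mathcal N(\alpha)$ for the sup-norm covering number of $\mathcal F$ at scale $\alpha$.

### 3.2 Relationship with Existing Works

In these units and with confidence parameter $1/T$, Theorems 3 and 4 of Wei et al. (2024) bound the regret of COAF by

$$\tilde O\big((\sqrt n+L^{3/2})\,d\sqrt T+nL^2\sqrt T\big)\tag{1}$$

for $\mathcal F^l$, and by

$$\tilde O\Big((\sqrt n+L^{3/2})\sqrt{d_E\,(n+\log\mathcal N(1/T))\,T}+nL^2\sqrt T\Big)\tag{2}$$

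in general. Here $d_E$ is the eluder dimension of $\mathcal F$ at scale $1/(nT)$ (Russo and Van Roy, 2013).

### 3.3 Cryo-EM Data Collection

Wei et al. model the microscope by $l_j(A)=t_j+T_{\rm mov}\mathbf 1\{A\ne\emptyset\}+T_{\rm exp}|A|$, where $t_j$ is the time needed to acquire the context. This satisfies (S), with $L$ the ratio of the largest to the smallest possible $t_j$. Our bounds therefore do not depend on the stage movement time $T_{\rm mov}$ or the exposure time $T_{\rm exp}$.

## 4 Maximization of Average Reward

### 4.1 Optimal Average Reward

Let $r(c,A)=\sum_{i\in A}\psi_*(x_i)$. For a *price* $\Gamma$ per unit time, let $g(\Gamma,c,A)=\Gamma l(A)-r(c,A)$. By Theorem 1 of Wei et al. (2024), the optimal long-run average reward $\Gamma^*$ is the unique solution of the Bellman equation

$$\mathbb E_{c\sim P}\min_{A\in\mathbb A}g(\Gamma,c,A)=0.\tag{3}$$

We have $|\Gamma^*|\le s$, and $\Gamma^*\ge0$ under (S).

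A *rule* $\pi$ maps each context to a distribution over its actions. Let $r(\pi)$ and $l(\pi)$ be its expected reward and latency per round, and define

$$\Delta(\pi)=\Gamma^*l(\pi)-r(\pi),\qquad \bar l=\mathbb E\min_{A\in\mathbb A}l(A).$$

By (3), $\Delta(\pi)\ge0$, with equality for a rule $\pi^*$ that minimizes $g(\Gamma^*,c,\cdot)$. Also $1\le\bar l\le l(\pi)$ and $\Delta(\pi)\le2s\,l(\pi)$. Minimizers are always chosen measurably.

### 4.2 Algorithm Regret

Let $K$ be the first round that ends after time $T$. The regret is

$$R_T=T\Gamma^*-\mathbb E\sum_{j<K}r(c_j,A_j).$$

Every policy has $R_T\le2sT$. Define $\mathrm{gap}_j=g(\Gamma^*,c_j,A_j)-\min_Ag(\Gamma^*,c_j,A)\ge0$. If round $j$ uses a rule $\pi$ chosen from the past, then $\mathrm{gap}_j$ has conditional mean $\Delta(\pi)$.

**Lemma 1.** *Let $T'$ be the time at which round $K$ ends. For every policy,*

$$R_T=\mathbb E\sum_{j\le K}\mathrm{gap}_j+\mathbb E\big[r(c_K,A_K)-\Gamma^*(T'-T)\big].$$

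*Proof.* On every sample path,

$$T\Gamma^*-\sum_{j<K}r(c_j,A_j)=\sum_{j\le K}g(\Gamma^*,c_j,A_j)+r(c_K,A_K)-\Gamma^*(T'-T).$$

We have $K\le T+1$, and the event $\{K\ge j\}$ is decided before $c_j$ is drawn. Hence (3) gives $\mathbb E\sum_{j\le K}\min_Ag(\Gamma^*,c_j,A)=0$. ∎

## 5 Two-Price Arm Filtering Algorithm

### 5.1 A Generic Algorithm Framework

TPAF accesses $\mathcal F$ only through offline regression. For a rule $p$, let

$$\mathrm{err}_p(\psi)=\mathbb E_{c\sim P,\,A\sim p(c)}\sum_{i\in A}\big(\psi(x_i)-\psi_*(x_i)\big)^2.$$

**Definition 1.** Let $D:[1,\infty)\to(0,\infty)$ be nondecreasing, with $D(t)/t$ nonincreasing and tending to $0$. An oracle has *complexity* $D$ if the following holds. Whenever a rule $p$ and an integer $k$ are chosen from the past and $p$ is played for $k$ rounds, the oracle turns the resulting data into a $[-1,1]$-valued $\hat\psi$ with $\mathbb E[\mathrm{err}_p(\hat\psi)\mid\text{past}]\le D(k)/k$.

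Set

$$\varepsilon(t)=4\sqrt{\frac{nD(t)+34s^2L}{t}}.$$

Let $T_0$ be the smallest power of two with $\varepsilon(T_0)\le s$. Epoch $m$ has time scale $T_m=2^mT_0$, accuracy $\varepsilon_m=\varepsilon(T_m)$ and budget $B_m=\varepsilon_mT_m$. Given an estimate $\hat\psi_m$, define $\hat r_m$ and $\hat g_m$ like $r$ and $g$, with $\hat\psi_m$ in place of $\psi_*$.

**Algorithm 1: Two-Price Arm Filtering (TPAF)**

*Epoch $0$.* Play a fastest action in each round until at least $T_0$ time has passed. Let $k_0$ be the number of rounds used. Set $\hat\psi_0\equiv0$ and $\Gamma_0^+=\varepsilon_0$, and carry out step 4.

*Epoch $m=1,2,\dots$*

1. **Regress.** Apply the oracle to the first $k_{m-1}$ exploration rounds of epoch $m-1$ to obtain $\hat\psi_m$.

2. **Calibrate.** With $c$ ranging over the contexts of the other $k_{m-1}$ exploration rounds, let
$$\hat h_m(\Gamma)=\frac1{k_{m-1}}\Big[L\min\{\Gamma,0\}+\sum_c\min_A\hat g_m(\Gamma,c,A)\Big].$$
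Let $\Gamma_m$ be the root of $\hat h_m$, and set
$$\Gamma_m^+=\Gamma_m+\varepsilon_m,\qquad k_m=\min\big\{4k_{m-1},\ \lceil B_m/\hat h_m(\Gamma_m^+)\rceil\big\}.$$

3. **Exploit.** Play a minimizer of $\hat g_m(\Gamma_m,c,\cdot)$ in each round until this step has lasted at least $T_m$ time. Under (S), if $\Gamma_m\le\varepsilon_m$, play $\emptyset$ instead.

4. **Explore.** For $2k_m$ rounds, draw the action from
$$p_m(c)\in\arg\min_p\Big\{\sum_Ap(A)\,\hat g_m(\Gamma_m^+,c,A)-\frac{B_m}{nk_m}\sum_i\log p_i\Big\}.$$
Here $p$ ranges over distributions on $\mathbb A$, $p_i=\sum_{A\ni i}p(A)$, and $i$ ranges over the arms that belong to some action.

At the raised price $\Gamma_m^+$, one round of a rule $\pi$ costs about $\varepsilon_ml(\pi)+\Delta(\pi)$, which accounts for both time and regret. Apart from the cap $4k_{m-1}$, the number $k_m$ is how many rounds the cheapest rule can afford with budget $B_m$. No rule could have gathered many more rounds at the same cost. This is why the analysis never has to compare the latencies of two different rules.

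The term $L\min\{\Gamma,0\}$ guards against a very negative price when long latencies are rare and have not yet been seen.

### 5.2 Worst-case Regret Analysis for TPAF

**Theorem 2.** *Under Assumption 1, in either case (B) or (S), TPAF with an oracle of complexity $D$ satisfies, for every $T\ge1$,*

$$R_T\le520\,T\varepsilon(T)=O\Big(\sqrt{nD(T)\,T}+s\sqrt{LT}\Big).$$

Here and below, $O(\cdot)$ hides only universal constants. TPAF does not need to know $T$, and it calls the oracle at most $1+\log_2T$ times by time $T$.

#### 5.2.1 Regret Upper Bound with Linear $\mathcal F$

**Theorem 3.** *Under Assumptions 1–3 with $\mathcal F=\mathcal F^l$, TPAF with clipped ridge regression satisfies, for every $T\ge1$,*

$$R_T=O\Big(\sqrt{nT\big(s+\min\{d,\sqrt{sT}\}\big)}+s\sqrt{LT}\Big).$$

*In particular, $R_T=O\big(\sqrt{nT\min\{d,\sqrt{nT}\}}+n\sqrt{LT}\big)$.*

**Remark 1.** The improvement over (1) does not contradict the $\Omega(d\sqrt T)$ lower bound for linear bandits, whose instances have exponentially many arms. For very large $n$, a log-determinant barrier in step 4 gives $O(\sqrt{sd(s+d)T}+s\sqrt{LT})$, independently of $n$ (Appendix C.3). For single-arm actions this is $O(d\sqrt T+\sqrt{LT})$.

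#### 5.2.2 Regret Upper Bound with General $\mathcal F$

**Theorem 4.** *Under Assumptions 1–3, suppose $\mathcal N(\alpha)<\infty$ for all $\alpha>0$, and let $H(t)=\inf_{\alpha>0}\{\log\mathcal N(\alpha)+t\alpha^2\}$. TPAF with least squares over a cover of $\mathcal F$ satisfies, for every $T\ge1$,*

$$R_T=O\Big(\sqrt{snT\,(1+H(T))}+s\sqrt{LT}\Big).$$

**Remark 2.** Up to a constant, this bound is never larger than the COAF bound summarized in (2) (Appendix C.4). It also remains sublinear when the eluder dimension makes (2) vacuous. For example, Lipschitz functions on $[0,1]$ give order $T^{2/3}$.

For a finite class with $|\mathcal F|\ge2$, the first term is $O(\sqrt{snT\log|\mathcal F|})$. Thus the unit-latency rate of Qin and Zhang (2026) persists for all $L\le(n/s)\log|\mathcal F|$.

## 6 Minimax Regret

**Theorem 5.** *Let $d,n\ge1$ be integers, and let $L\ge2$ and $T\ge1$. Consider all problems satisfying Assumptions 1–3 with $\mathcal F=\mathcal F^l$ and $s=n$, in either one of the cases (B) and (S). Then, up to universal constant factors,*

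$$\inf_{\text{policies}}\ \sup_{\text{problems}}R_T\ \asymp\ \min\Big\{nT,\ \sqrt{nT\min\{d,\sqrt{nT}\}}+n\sqrt{LT}\Big\}.$$

*TPAF attains this rate, and the lower bound applies even to policies that know $T$.*

**Remark 3.** In the original units, suppose $l_{\max}\ge2l_{\min}$ and $T\ge\max\{l_{\max},\,d^2l_{\min}/n_{\max}\}$. The minimax regret is then

$$\Theta\bigg(\sqrt{\frac{d\,n_{\max}T}{l_{\min}}}+\frac{n_{\max}\sqrt{l_{\max}T}}{l_{\min}}\bigg).$$

The proof shows that, for long horizons, the first term is necessary even when $P$ is known, and the second is necessary even when $\psi_*$ is known.

## 7 Conclusion

Latency adds $O(s\sqrt{LT})$ to the cost of learning the rewards, and for linear rewards in the model of Wei et al. the resulting rate is minimax optimal. When rounds can be skipped, only the time needed to skip matters.

Our guarantees concern expected regret and assume that the convex program in step 4 is solved exactly. We have not optimized the constants or run experiments. We do not determine the sharp linear rate for $L<2$, or its sharp dependence on $s$ when $s\ll n$.

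## Appendix A. Supporting Lemmas

The definition of $\varepsilon(\cdot)$, the monotonicity conditions on $D$, and the minimality of $T_0$ give

$$T_0\ge544L,\qquad \frac s{\sqrt2}\le\varepsilon_0\le s,\qquad \varepsilon_m\le\varepsilon_{m-1},\qquad B_m\ge\sqrt2B_{m-1},\qquad B_0\ge544sL.\tag{4}$$

Also $k_0\le T_0$, since $T_0$ is an integer and each round takes at least one unit of time.

Let $\mathcal G_m$ be the information available when step 4 of epoch $m$ begins. For a random variable $Y$, write $\|Y\|_2=(\mathbb EY^2)^{1/2}$. For a rule $\pi$, define

$$\hat g_m(\Gamma,\pi)=\Gamma l(\pi)-\hat r_m(\pi)=(\Gamma-\Gamma^*)l(\pi)+\Delta(\pi)+r(\pi)-\hat r_m(\pi).\tag{5}$$

Define also

$$h_m(\Gamma)=\min_\pi\hat g_m(\Gamma,\pi)=\mathbb E_c\min_A\hat g_m(\Gamma,c,A),\qquad V_m(\pi)=\frac1n\,\mathbb E_c\sum_i\frac{\pi_i(c)}{p_{m,i}(c)},$$

where $\pi_i(c)$ and $p_{m,i}(c)$ are the marginal probabilities of arm $i$.

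### A.1 Properties of the Exploration Rule

The next lemma is the standard log-barrier calculation (Foster et al., 2020; Qin and Zhang, 2026).

**Lemma 6.** *Let $m\ge0$ and $\beta_m=B_m/k_m$. For every rule $\pi$,*

$$\beta_m\max\{1,V_m(\pi)\}\le\beta_m+\hat g_m(\Gamma_m^+,\pi)-h_m(\Gamma_m^+),\tag{6}$$

$$\hat g_m(\Gamma_m^+,p_m)\le h_m(\Gamma_m^+)+\beta_m,\tag{7}$$

$$|\hat r_{m+1}(\pi)-r(\pi)|^2\le nV_m(\pi)\,\mathrm{err}_{p_m}(\hat\psi_{m+1}).\tag{8}$$

*Proof.* Fix a context. The objective in step 4 is lower semicontinuous and is finite at the uniform distribution. So it has a minimizer, and the marginals of that minimizer are positive. The derivative from $p_m(c)$ toward $\pi(c)$ is nonnegative. Averaging this inequality over $c$, and using that there are at most $n$ arms, gives

$$\beta_mV_m(\pi)\le\beta_m+\hat g_m(\Gamma_m^+,\pi)-\hat g_m(\Gamma_m^+,p_m).$$

Both values of $\hat g_m$ are at least $h_m(\Gamma_m^+)$, which yields (6). Choosing a $\pi$ that attains $h_m(\Gamma_m^+)$ and using $V_m\ge0$ yields (7).

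For (8), let $f_i=\hat\psi_{m+1}(x_i)-\psi_*(x_i)$. By Cauchy–Schwarz and $\pi_i^2\le\pi_i$,

$$\Big(\mathbb E_c\sum_i\pi_if_i\Big)^2\le\mathbb E_c\sum_i\frac{\pi_i}{p_{m,i}}\cdot\mathbb E_c\sum_ip_{m,i}f_i^2.\qquad∎$$

### A.2 Concentration of the Empirical Bellman Equation

**Lemma 7.** *Let $m\ge1$. The root $\Gamma_m$ exists and is unique, and*

$$\Gamma_m^+\le2s,\qquad k_m\le T_m,\qquad k_m\hat h_m(\Gamma_m^+)\le2B_m.$$

*Moreover, $Z_m=\sup_{\Gamma\in[\Gamma_m,2s]}|\hat h_m(\Gamma)-h_m(\Gamma)|$ satisfies*

$$\mathbb E[Z_m^2\mid\mathcal G_{m-1}]\le\frac{34s^2L\bar l}{k_{m-1}}.$$

*Proof.* Let $l^-(c)$ and $l^+(c)$ be the smallest and largest latencies in context $c$. In both cases (B) and (S), $l^-\le L$.

The function $\hat h_m$ is continuous with slope at least $1$, and $\hat h_m(s)\ge0$. It therefore has a unique root $\Gamma_m\le s$, so $\Gamma_m^+\le2s$. By (4),

$$\varepsilon_m\le\hat h_m(\Gamma_m^+)\le\hat h_m(2s)\le2sL+s\le B_m.$$

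Since $T_m$ is an integer, both claims about $k_m$ follow.

Now condition on $\mathcal G_{m-1}$ and $\hat\psi_m$. The $k=k_{m-1}$ calibration contexts are then IID with law $P$. Write $P_k$ for their empirical average and $P$ for expectation.

**Step 1: monotone processes.** Suppose $\phi_c(u)\in[-s,s]$ is continuous and nondecreasing in $u\ge0$. We claim that

$$\Big\|\sup_{u\ge0}|(P_k-P)\phi(u)|\Big\|_2\le\frac{2s}{\sqrt k}.\tag{9}$$

Write $\phi_c(u)=-s+\int_{-s}^s\mathbf 1\{\phi_c(u)\ge z\}\,dz$. For fixed $z$, the indicator equals $\mathbf 1\{u\ge u_z(c)\}$ for some $u_z(c)\in[0,\infty]$. Its empirical average is thus an empirical distribution function $F_k(u)$, with mean $F(u)$.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\sup|F_k-F|>t)\le2e^{-2kt^2}$ (Massart, 1990). Hence $\mathbb E\sup|F_k-F|^2\le1/k$. Minkowski's integral inequality gives (9).

**Step 2: nonnegative prices.** For $u\ge0$,

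$$\min_A\hat g_m(u,c,A)=u\,l^-(c)+\min_A\big[u(l(A)-l^-(c))-\hat r_m(c,A)\big].$$

The last term satisfies the conditions of Step 1, and $\operatorname{Var}(l^-)\le L\bar l$. Therefore

$$\Big\|\sup_{[0,2s]}|\hat h_m-h_m|\Big\|_2\le2s\sqrt{L\bar l/k}+2s/\sqrt k\le4s\sqrt{L\bar l/k}.$$

Under (S) we have $\hat h_m(0)\le0$, so $\Gamma_m\ge0$ and the proof is complete.

**Step 3: negative prices, under (B).** For $u\ge0$,

$$\min_A\hat g_m(-u,c,A)=-u\,l^+(c)+\phi_c(u),\qquad\phi_c(u)=\min_A\big[u(l^+(c)-l(A))-\hat r_m(c,A)\big].$$

This $\phi$ also satisfies the conditions of Step 1. With $\hat l=P_kl^++L/k$, we have $\hat h_m(-u)=-u\hat l+P_k\phi(u)$. If $\Gamma_m<0$, it follows that $|\Gamma_m|\le s/\hat l$, and so

$$\sup_{[\Gamma_m,0]}|\hat h_m-h_m|\le s\Big|1-\frac{Pl^+}{\hat l}\Big|+\sup_{u\ge0}|(P_k-P)\phi(u)|.\tag{10}$$

Let $Y=kP_kl^+/L$. This is a sum of independent $[0,1]$-valued variables with mean $\mu\ge k/L$, and $Pl^+/\hat l=\mu/(Y+1)$. Since $(1-v)^z\le1-vz$ for $v,z\in[0,1]$, we have $\mathbb E(1-v)^Y\le e^{-\mu v}$. Also

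$$\frac1{(Y+1)^2}\le\frac1{(Y+1)(Y+2)}+\frac3{(Y+1)(Y+2)(Y+3)}=\int_0^1\Big(v+\frac32v^2\Big)(1-v)^Y\,dv.$$

Thus $\mathbb E(Y+1)^{-2}\le\mu^{-2}+3\mu^{-3}$. Jensen's inequality gives $\mathbb E(Y+1)^{-1}\ge1/(\mu+1)$. Together these yield

$$\mathbb E\Big(1-\frac\mu{Y+1}\Big)^2\le\frac2{\mu+1}+\frac3\mu\le\frac{5L}k.$$

The right side of (10) therefore has $L^2$ norm at most $(\sqrt5+2)s\sqrt{L/k}$. Combining this with Step 2 and using $16+(\sqrt5+2)^2<34$ finishes the proof. ∎

## Appendix B. Regret Analysis for TPAF

Give each rule the weight

$$w_m(\pi)=l(\pi)+\Delta(\pi)/\varepsilon_m,$$

which is nondecreasing in $m$. Let $\mathrm{err}_m=\mathrm{err}_{p_{m-1}}(\hat\psi_m)$. Define $C_0=1+T_0/(k_0\bar l)$ and, for $m\ge1$,

$$U_m=\frac{2C_{m-1}k_{m-1}}{\varepsilon_m^2T_{m-1}}\Big(n\,\mathrm{err}_m+\frac{Z_m^2}{\bar l}\Big),\qquad C_m=\frac12C_{m-1}+2+U_m.$$

The next lemma holds on every sample path. No union bound over epochs is needed, and this is how logarithmic factors are avoided.

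### B.1 Coverage per Unit of Time

**Lemma 8.** *For every $m\ge0$ and every rule $\pi$,*

$$\frac{T_m}{k_m}\max\{1,V_m(\pi)\}\le C_mw_m(\pi).\tag{11}$$

*For $m\ge1$, let $\sigma_m$ be the rule used in step 3. Then*

$$|\hat r_m(\pi)-r(\pi)|\le\varepsilon_m\sqrt{U_mw_m(\pi)},\tag{12}$$

$$-\varepsilon_m\sqrt{U_m}\le\Gamma_m-\Gamma^*\le\tfrac12\varepsilon_m(1+U_m),\tag{13}$$

$$\Delta(\sigma_m)\le2\varepsilon_m(1+U_m)\,l(\sigma_m).\tag{14}$$

*Proof.* For $m=0$ we have $\hat g_0(\Gamma_0^+,\pi)=\varepsilon_0l(\pi)$ and $h_0(\Gamma_0^+)=\varepsilon_0\bar l$. Dividing (6) by $\varepsilon_0$ bounds the left side of (11) by $T_0/k_0+l(\pi)\le C_0w_0(\pi)$.

Now let $m\ge1$ and assume (11) for $m-1$. We drop the subscript $m$.

**Step 1: estimation error.** The hypothesis gives

$$\max\{1,V_{m-1}(\pi)\}\le\frac{C_{m-1}k_{m-1}}{T_{m-1}}\,w(\pi).$$

With (8), this proves (12). Let $e(\pi)=|\hat r(\pi)-r(\pi)|+Z$. Since $1\le\bar l\le l(\pi)$,

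$$e(\pi)^2\le\frac{2C_{m-1}k_{m-1}}{T_{m-1}}\,w(\pi)\,(n\,\mathrm{err}+Z^2)\le\varepsilon^2U\,l(\pi)\,w(\pi).\tag{15}$$

**Step 2: the price.** Since $\hat h(\Gamma_m)=0$, we have $|h(\Gamma_m)|\le Z$. In particular $\hat g(\Gamma_m,\pi^*)\ge-Z$. Using (5), (15) and $w(\pi^*)=l(\pi^*)$,

$$(\Gamma^*-\Gamma_m)\,l(\pi^*)\le e(\pi^*)\le\varepsilon\sqrt U\,l(\pi^*).$$

This is the left half of (13).

Let $\sigma$ be any rule attaining $h(\Gamma_m)$, so that $\hat g(\Gamma_m,\sigma)\le Z$. By (5), (15) and the AM–GM inequality,

$$(\Gamma_m-\Gamma^*)l(\sigma)+\Delta(\sigma)\le e(\sigma)\le\frac\varepsilon2\big(Ul(\sigma)+w(\sigma)\big)=\frac\varepsilon2(1+U)l(\sigma)+\frac12\Delta(\sigma).$$

Since $\Delta(\sigma)\ge0$, the right half of (13) follows. Inserting the left half gives

$$\Delta(\sigma)/l(\sigma)\le\varepsilon(1+U)+2\varepsilon\sqrt U\le2\varepsilon(1+U).$$

This proves (14), except when (S) holds and $\Gamma_m\le\varepsilon$. In that case $\sigma_m$ always skips, and (13) gives $\Delta(\sigma_m)/l(\sigma_m)=\Gamma^*\le\varepsilon(1+\sqrt U)$. So (14) holds again.

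**Step 3: coverage.** By (15) and $l\le w$, we have $e(\pi)\le\frac\varepsilon2(1+U)w(\pi)$. Hence (5) and (13) give

$$\hat g(\Gamma^+,\pi)+Z\le\varepsilon w(\pi)+(\Gamma_m-\Gamma^*)l(\pi)+e(\pi)\le\varepsilon(2+U)w(\pi).$$

Substituting this and $h(\Gamma^+)\ge\hat h(\Gamma^+)-Z$ into (6),

$$\beta\max\{1,V(\pi)\}\le\beta-\hat h(\Gamma^+)+\varepsilon(2+U)w(\pi).\tag{16}$$

*Case 1:* $k_m=\lceil B/\hat h(\Gamma^+)\rceil$. Then $\beta-\hat h(\Gamma^+)\le0$.

*Case 2:* $k_m=4k_{m-1}$. Then, by the induction hypothesis,

$$\beta-\hat h(\Gamma^+)\le\beta=\frac{\varepsilon T_{m-1}}{2k_{m-1}}\le\frac\varepsilon2C_{m-1}w(\pi).$$

In both cases the right side of (16) is at most $\varepsilon C_mw(\pi)$. Since $\beta=\varepsilon T_m/k_m$, this proves (11). ∎

**Lemma 9.** *We have $\bar l\,\mathbb Ek_0\le2T_0$, and $\mathbb EU_m\le2$ for every $m\ge1$.*

*Proof.* The first $k_0$ rounds last at most $T_0+L\le2T_0$. Wald's identity gives the first claim.

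Let $l_1^-,l_2^-,\dots$ be the smallest latencies of the successive contexts. If $k_0\le j$, then $Y=\sum_{i\le j}l_i^-\ge T_0$, and so

$$\sum_{i\ne i'\le j}l_i^-l_{i'}^-\ge Y(Y-L)\ge T_0^2/2.$$

Markov's inequality gives $\Pr(k_0\le j)\le2j^2\bar l^2/T_0^2$. Therefore $\Pr(T_0/(k_0\bar l)\ge u)\le2/u^2$ for all $u>0$. Integrating this tail bound gives $\mathbb EC_0\le1+2\sqrt2<8$.

The variables $C_{m-1}$ and $k_{m-1}$ are $\mathcal G_{m-1}$-measurable, and $k_{m-1}\le T_m$. By Definition 1 and Lemma 7,

$$\mathbb E[U_m\mid\mathcal G_{m-1}]\le\frac{2C_{m-1}\,(nD(T_m)+34s^2L)}{\varepsilon_m^2T_{m-1}}=\frac{C_{m-1}}4.$$

Thus $\mathbb EC_m\le\frac34\mathbb EC_{m-1}+2$. By induction, $\mathbb EC_m\le8$ and $\mathbb EU_m\le2$. ∎

### B.2 Regret of an Epoch

**Lemma 10.** *For every $m\ge0$, the expected sum of $\mathrm{gap}_j$ over epoch $m$ is at most $76B_m$.*

*Proof.* Let $\tau_m=k_m\,l(p_m)$.

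**Step 1: epoch 0.** By (7), $\tau_0\le k_0\bar l+T_0$, so $\mathbb E\tau_0\le3T_0$. The expected duration of the epoch is thus at most $2T_0+6T_0$. Since $\Delta(\pi)\le2s\,l(\pi)$ for every rule, the expected sum of gaps is at most $16sT_0$, which is at most $23B_0$ by (4).

**Step 2: exploitation.** Let $m\ge1$. We first check that no action played in step 3 takes longer than $T_m$. This is clear under (B), and for $\emptyset$ under (S). In the remaining case, $\Gamma_m>\varepsilon_m$ and the chosen action satisfies $\Gamma_ml(A)-s\le\Gamma_ml(\emptyset)$. Then (4) gives $l(A)\le L+sT_m/B_m\le T_m$.

Step 3 therefore lasts at most $2T_m$. By Wald's identity, (14) and Lemma 9, its expected sum of gaps is at most $4B_m\mathbb E(1+U_m)\le12B_m$.

**Step 3: duration of exploration.** By (7) and Lemma 7,

$$k_m\hat g_m(\Gamma_m^+,p_m)\le k_m\hat h_m(\Gamma_m^+)+k_mZ_m+B_m\le3B_m+k_mZ_m.\tag{17}$$

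On the other hand,

$$\hat g_m(\Gamma_m^+,p_m)\ge\varepsilon_ml(p_m)+h_m(\Gamma_m)\ge\varepsilon_ml(p_m)-Z_m.$$

Hence $\varepsilon_m\tau_m\le3B_m+2k_mZ_m$. Using $k_m\le4k_{m-1}$, Lemma 7 and $k_{m-1}\bar l\le\tau_{m-1}$,

$$\mathbb E(k_mZ_m)^2\le544s^2L\,\mathbb E[k_{m-1}\bar l]\le\varepsilon_m^2T_m\,\mathbb E\tau_{m-1}.$$

If $\mathbb E\tau_{m-1}\le7T_{m-1}$, these two inequalities give

$$\|k_mZ_m\|_2\le2B_m,\qquad\|\tau_m\|_2\le7T_m.\tag{18}$$

Step 1 provides the base case, so (18) holds for all $m\ge1$ by induction.

**Step 4: regret of exploration.** We drop the subscript $m$. By (5),

$$k\Delta(p)=k\hat g(\Gamma^+,p)+(\Gamma^*-\Gamma^+)\tau+k\big(\hat r(p)-r(p)\big).$$

The first term is bounded by (17). By (13), the second is at most $\varepsilon(\sqrt U-1)\tau$. By (12) and $k\varepsilon\le B$, the third is at most

$$\frac{k\varepsilon}2\big(U+w(p)\big)\le\frac12BU+\frac12\varepsilon\tau+\frac12k\Delta(p).$$

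Rearranging,

$$\tfrac12k\Delta(p)\le3B+kZ+\varepsilon\sqrt U\,\tau+\tfrac12BU.$$

By Cauchy–Schwarz, (18) and Lemma 9, the right side has mean at most $(3+2+7\sqrt2+1)B\le16B$. Exploration has $2k$ rounds, so its expected sum of gaps is at most $64B$. Adding Step 2 gives $76B$. ∎

### B.3 Proof of Theorem 2

If $T\le T_0$, then $\varepsilon(T)\ge s/\sqrt2$, and the claim follows from $R_T\le2sT$.

Let $T>T_0$. Epoch $m$ lasts at least $T_m$, and round $K$ starts by time $T$. So all rounds up to $K$ lie in epochs with $T_m\le2T$. Gaps are nonnegative, so in Lemma 1 we may extend the sum to the whole of these epochs.

The boundary term in Lemma 1 is at most $s+sL$ under (B). Under (S) it is at most $s$, because $\Gamma^*\ge0$. Lemma 10 and (4) now give

$$R_T\le76\sum_{m:\,T_m\le2T}B_m+2sL\le\frac{76\cdot2T\varepsilon(T)}{1-2^{-1/2}}+\frac{T\varepsilon(T)}{272}\le520\,T\varepsilon(T).\qquad∎$$

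## Appendix C. Regression Oracles

Condition on the past, and suppose a fixed rule $p$ is played for $k$ rounds. The context–action pairs are IID, and later pairs are independent of earlier noise. By Assumption 3, given all $k$ pairs, the noise vector $\epsilon$ therefore satisfies

$$\mathbb E\,e^{\langle a,\epsilon\rangle}\le e^{\|a\|^2/2}\quad\text{for every vector }a.\tag{19}$$

In particular, it has conditional mean zero and conditional covariance at most $I$.

### C.1 Proof of Theorem 3

We adapt the exchangeability argument of Mourtada and Rosasco (2022) to rounds with several observations. Set

$$G_j=\sum_{i\in A_j}x_{j,i}x_{j,i}^\top,\qquad\lambda=s+\min\{d,\sqrt{sk}\},\qquad M=\lambda I+\sum_{j\le k}G_j.$$

Let $\hat\theta=M^{-1}\sum_{j\le k}\sum_{i\in A_j}y_{j,i}x_{j,i}$. The oracle returns $\langle\hat\theta,\cdot\rangle$ clipped to $[-1,1]$. Clipping cannot increase the error, so we bound the unclipped error.

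Let $G$ be an independent copy of $G_1$. Since $\hat\theta-\theta_*=-\lambda M^{-1}\theta_*+M^{-1}\sum\epsilon_{j,i}x_{j,i}$, (19) gives

$$\mathbb E\,\mathrm{err}_p(\langle\hat\theta,\cdot\rangle)\le\lambda^2\,\mathbb E\|G^{1/2}M^{-1}\theta_*\|^2+\mathbb E\operatorname{tr}(GM^{-1}).$$

Put $M_+=M+G$. As $G\preceq sI\preceq M$, we have $M^{-1}\preceq2M_+^{-1}$. The matrices $G_1,\dots,G_k,G$ are exchangeable, so

$$\mathbb E\operatorname{tr}(GM^{-1})\le\frac2{k+1}\mathbb E\operatorname{tr}\big((M_+-\lambda I)M_+^{-1}\big)\le\frac2k\min\Big\{d,\frac{sk}\lambda\Big\}\le\frac2k\min\{d,\sqrt{sk}\}.$$

Next, $G^{1/2}M^{-1}=(I+G^{1/2}M^{-1}G^{1/2})\,G^{1/2}M_+^{-1}$, and the first factor has operator norm at most $2$. Using exchangeability again, and $(v-\lambda)/v^2\le1/(4\lambda)$ for $v>0$,

$$\lambda^2\,\mathbb E\|G^{1/2}M^{-1}\theta_*\|^2\le\frac{4\lambda^2}{k+1}\,\mathbb E\big[\theta_*^\top M_+^{-1}(M_+-\lambda I)M_+^{-1}\theta_*\big]\le\frac\lambda k.$$

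The oracle thus has complexity $D(t)=s+3\min\{d,\sqrt{st}\}$, and Theorem 2 applies. ∎

### C.2 Proof of Theorem 4

This is the usual exponential-moment analysis of least squares. Choose $\alpha$ with $\log\mathcal N(\alpha)+k\alpha^2\le1+H(k)$. Let $\hat\psi$ minimize the squared loss over a minimal $\alpha$-cover $\mathcal C\subseteq\mathcal F$, and let $\psi_0\in\mathcal C$ be within $\alpha$ of $\psi_*$. With sums over all observed arms, define

$$Q(\psi)=\sum(\psi-\psi_*)^2(x_{j,i}),\qquad S(\psi)=\sum\epsilon_{j,i}\,(\psi-\psi_*)(x_{j,i}).$$

Optimality of $\hat\psi$ gives $Q(\hat\psi)-2S(\hat\psi)\le Q(\psi_0)-2S(\psi_0)$. Hence

$$\tfrac12Q(\hat\psi)\le Q(\psi_0)-2S(\psi_0)+\max_{\mathcal C}\big(2S-\tfrac12Q\big).$$

By (19), $\mathbb Ee^{S/2-Q/8}\le1$ for each member of $\mathcal C$. The maximum therefore has mean at most $4\log|\mathcal C|$, and $\mathbb EQ(\hat\psi)\le2ks\alpha^2+8\log|\mathcal C|$.

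Each $Q(\psi)$ is a sum of $k$ IID terms in $[0,4s]$ with mean $\mathrm{err}_p(\psi)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac{k\,\mathrm{err}_p(\psi)-2Q(\psi)}{8s}\Big)\le1.$$

Thus $\mathbb E\max_{\mathcal C}(k\,\mathrm{err}_p-2Q)\le8s\log|\mathcal C|$. Combining the two bounds,

$$k\,\mathbb E\,\mathrm{err}_p(\hat\psi)\le4ks\alpha^2+(16+8s)\log|\mathcal C|\le24s(1+H(k)).$$

The function $H$ is nondecreasing, and $H(t)/t$ is nonincreasing with limit $0$. So Theorem 2 applies with $D=24s(1+H)$. ∎

### C.3 Proof of Remark 1

Let $M_p=\sum_ip_ix_ix_i^\top$, viewed as an operator on the span of the features of the selectable arms. Following Foster et al. (2020), replace the barrier in step 4 by $-(\beta_m/d)\log\det M_p$. Redefine

$$V_m(\pi)=\frac1d\,\mathbb E_c\sum_i\pi_i\|x_i\|^2_{M_{p_m}^{-1}}.$$

The derivative of $\log\det M_p$ from $p$ toward $\pi$ is at least $\sum_i\pi_i\|x_i\|^2_{M_p^{-1}}-d$. So (6) and (7) follow as before. For any vector $u$,

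$$\Big(\sum_{i\in A}|\langle u,x_i\rangle|\Big)^2\le s\sum_{i\in A}\|x_i\|^2_{M_p^{-1}}\cdot\sum_ip_i\langle u,x_i\rangle^2.$$

Take $u=\hat\theta-\theta_*$ and apply Cauchy–Schwarz. This gives (8) with $sd$ in place of $n$ and with the unclipped error, which is the quantity bounded in Appendix C.1.

The analysis uses $n$ only through Lemma 6. Theorem 2 therefore holds with $sd$ in place of $n$, both in the schedule and in the bound. ∎

### C.4 Proof of the Comparison in Remark 2

We use an elementary pigeonhole argument, for which we claim no novelty. A point is $\alpha'$-independent of its predecessors if two members of $\mathcal F$ are within Euclidean distance $\alpha'$ on the predecessors and differ by more than $\alpha'$ at the point. The eluder dimension $d_E$ at scale $\alpha$ is the length of the longest sequence of such points, for some $\alpha'>\alpha$.

Suppose $1\le d_E<\infty$, and let $b=\lceil\sqrt{d_E}/\alpha\rceil$. We show that $\mathcal N(2\alpha)\le b^{d_E}$. Otherwise, there are more than $b^{d_E}$ functions at pairwise sup-distance greater than $2\alpha$. Pick a point where two of them differ by more than $2\alpha$. Split $[-1,1]$ into $b$ equal intervals, and keep the functions whose values at this point fall in the most popular interval.

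After $d_E$ repetitions at least two functions remain, so we can pick $d_E+1$ points in total. At each stage, the surviving functions agree to within $2\alpha/\sqrt{d_E}$ on every earlier point. Each point is therefore $2\alpha$-independent of its predecessors, a contradiction.

Now take $\alpha=1/(nT)$. If $1\le d_E\le T$, then $H(T)=O(d_E\log(enT))$, and the bound of Theorem 4 is

$$O\big(n\sqrt{d_ET\log(enT)}+n\sqrt{LT}\big).$$

Each of these two terms is at most the explicit bound in Theorem 4 of Wei et al. (2024). If $d_E=0$, then $\mathcal N(2\alpha)=1$ and only the second term is needed. If $d_E>T$, their bound exceeds $nT$, while our first term is $O(nT)$ because $H(T)\le4T$. ∎

## Appendix D. Proof of Theorem 5

The upper bound follows from Theorem 3 and $R_T\le2nT$. For the lower bound, fix any policy, extended arbitrarily beyond time $T$. All instances below have standard Gaussian noise and satisfy both (B) and (S).

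### D.1 The Cost of Unknown Rewards

We use a standard hypercube argument (compare Chu et al., 2011). Let $d'=\min\{d,\lceil\sqrt{nT}\rceil\}$ and $\delta=\sqrt{d'/(4nT)}$. Draw $\theta$ uniformly from $\{\pm\delta\}^{d'}\times\{0\}^{d-d'}$. Then $\|\theta\|^2=d'^2/(4nT)\le1$.

In each round, draw $u$ uniformly from $[d']$ and offer $n$ arms with feature $e_u$. The actions are $\emptyset$ and $[n]$, both with latency $1$. The wrong action has gap $n\delta$. Since $\Gamma^*\ge0$, we have $R_T\ge\mathbb E\sum_{j\le\lfloor T\rfloor}\mathrm{gap}_j$.

Consider two parameters that differ only in coordinate $u$. Over at most $T$ rounds, the KL divergence between their histories is at most $(T/d')\cdot2n\delta^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So, given that $u$ appears in round $j$, the two error probabilities sum to at least $1/2$. Averaging over $\theta$,

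$$\sup R_T\ge\frac{\lfloor T\rfloor n\delta}4\ge\frac1{16}\sqrt{nT\min\{d,\sqrt{nT}\}}.\tag{20}$$

The same construction with $d'=1$ and $\delta=1$ gives

$$\sup R_T\ge n/2,\tag{21}$$

because the first decision is wrong with probability $1/2$.

### D.2 The Cost of an Unknown Context Distribution

Suppose $T\ge2^{31}$. Let $\Lambda=\min\{L,2^{-30}T\}\ge2$ and $\eta=\sqrt{\Lambda/T}\le1$. Fix $\theta=e_1$, which may be revealed to the learner. Define two laws $P_\pm$ as follows.

| Context | Probability | Feature of each of the $n$ arms | Actions and latencies |
|---|---|---|---|
| stall | $q_\pm=\dfrac{1\pm\eta}{8(\Lambda-1)}$ | $0$ | $l(\emptyset)=\Lambda$ |
| easy | $1/2$ | $e_1$ | $l(\emptyset)=l([n])=1$ |
| choice | $v_\pm=1/2-q_\pm$ | $\frac49e_1$ | $l(\emptyset)=1$, $l([n])=2$ |

Note that $1/4\le v_\pm\le1/2$ and $q_\pm\Lambda\le1/2$.

**Step 1: the optimal rules disagree.** An optimal rule takes $[n]$ in easy contexts. Put $u_\pm=(1\pm\eta)/8$. Skipping and accepting in choice contexts yield, respectively, the rates

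$$\frac{n/2}{1+u_\pm}=\frac{4n}{9\pm\eta}\qquad\text{and}\qquad\frac{n/2+4nv_\pm/9}{1+u_\pm+v_\pm}.$$

The optimal rate $\Gamma_\pm^*$ is the larger of the two, and the second lies between the first and $4n/9$. Hence $0\le\Gamma_\pm^*\le n/2$, and

$$\Gamma_-^*-\frac{4n}9=\frac{4n\eta}{9(9-\eta)}\ge\frac{n\eta}{32},\qquad\frac{4n}9-\Gamma_+^*=\frac{n\eta/18}{1+u_++v_+}\ge\frac{n\eta}{32}.$$

In a choice context, $g(\Gamma^*,c,[n])-g(\Gamma^*,c,\emptyset)=\Gamma^*-4n/9$. So accepting under $P_-$ and skipping under $P_+$ each have gap at least $n\eta/32$.

**Step 2: the laws are hard to distinguish.** Bounding KL divergence by $\chi^2$ divergence,

$$\mathrm{KL}(P_-\|P_+)\le(q_+-q_-)^2\Big(\frac1{q_+}+\frac1{v_+}\Big)\le\frac{3\eta^2}{4(\Lambda-1)}\le\frac3{2T}.$$

Let $J=\lfloor T/20\rfloor$. The reward model is the same under both laws. By Pinsker's inequality, the histories of the first $J$ rounds are within total variation distance $\sqrt{3/80}<1/4$.

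Under either law, these rounds take expected time at most $2J+Jq_\pm\Lambda\le T/8$. Markov's inequality then gives $\Pr_\pm(K<j)\le1/8$ for all $j\le J$.

**Step 3: regret.** Let $a_j$ be the action the policy would take in round $j$ if a choice context arrived. Both $a_j$ and the event $\{K\ge j\}$ are determined by the earlier history and the policy's internal randomness, so they are independent of $c_j$. By Step 2, for $j\le J$,

$$\Pr\nolimits_+(a_j=\emptyset,\ K\ge j)+\Pr\nolimits_-(a_j=[n],\ K\ge j)\ge\frac34-\frac28=\frac12.$$

Mean rewards are nonnegative, so the boundary term in Lemma 1 is at least $-n\Lambda/2$ under each law. Using $v_\pm\ge1/4$, $J\ge T/40$ and $\Lambda\le2^{-30}T$,

$$R_T(P_+)+R_T(P_-)\ge J\cdot\frac14\cdot\frac12\cdot\frac{n\eta}{32}-n\Lambda\ge(2^{-14}-2^{-15})\,n\sqrt{\Lambda T}.$$

Thus one of the two regrets is at least $2^{-31}n\min\{\sqrt{LT},T\}$. Using (21) when $T<2^{31}$, we obtain, for every $T\ge1$,

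$$\sup R_T\ge2^{-32}\min\{n\sqrt{LT},\,nT\}.\tag{22}$$

The larger of (20) and (22) is at least a universal constant times the rate in Theorem 5. ∎
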